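\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Routine}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\cnt}{\mathrm{c}}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\title{Detection and Isolation of Simultaneous Link Failures under Smooth Nonlinear and Time-Varying Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

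\begin{abstract}
This paper characterizes the jumps that the simultaneous failure of any set of links produces in the derivatives of the node responses. The agents are scalar, their dynamics are smooth but may be nonlinear and time-varying, and the state is arbitrary. Given the coupling gains at the time of failure, an array of jumps occurs under some such protocol if and only if its leading terms obey a local propagation rule. Sensor placement is then studied for gains that are known up to a small tolerance. A sensor set sees every failure of the given links that makes some node jump if and only if a signed count of shortest systems of disjoint paths is nonzero. Otherwise, an agreement protocol with almost constant weights and time-varying offsets hides such a failure forever. For rational gains, a polynomial-time routine tests this condition, finds the exact order of derivatives required, and decides whether the heads of two candidate failures can be confused.
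\end{abstract}

\section{Introduction}
A single obstacle or attack can remove many links of a multi-agent network at once, and the loss must often be inferred from a few observed nodes. For the linear agreement protocol with unit weights, Rahimian and Preciado \cite{RP13} showed that the loss of one link appears as a jump in a derivative of a remote response. A distance gives the order of the jump, and a count of shortest paths gives its size. They anticipated a nonlinear extension. They later treated identical linear time-invariant (LTI) agents \cite{RP15}, and weighted integrator networks that lose one bidirectional link or several links with a common head \cite{RP14}. These theorems stop at the first derivative that can jump. When links with different heads fail, their effects can cancel in that derivative and in later ones.

Other approaches to the problem are as follows. Sufficient distance conditions for multiple failures appear in \cite{RAA}. Exactly known LTI models admit algebraic and spectral tests \cite{BT,PV,FV}, and graph conditions are available for generic weights and suitable initial states \cite{ZXZS}. Nonlinear diffusive networks can be monitored through their steady states \cite{SZ}. For additive faults, disjoint paths determine generic invertibility and the generic structure at infinity \cite{vdW,KWK}, while \cite{JTC} gives sufficient conditions that hold for all weights with a given zero pattern. Generic conditions do not settle the case of specified weights, such as the unit weights of \cite{RP13}.

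The present paper extends the jump theorem of \cite{RP13} to any set of failed links and any smooth protocol, with no genericity assumption on the gains or the state. The extension has a converse, so it describes exactly which jumps, of all orders, are possible in this class (Theorem~\ref{th:law}). It leads to a necessary and sufficient graph condition for detection when the gains are known up to a small tolerance (Theorem~\ref{th:det}). Under the condition, a jump appears within a sharp bound on the order. Without it, no method based on the sensor responses can guarantee detection over the class, however long it observes. Theorem~\ref{th:alg} gives polynomial-time tests for rational gains.

The algebraic tools have earlier sources. Comparing the order of a determinant with a combinatorial estimate is the idea of \cite{vdW,Murota}. Computing with leading terms is linear algebra over a hyperfield \cite{BZ,AGR}. The last step in the proof of Theorem~\ref{th:det} adapts the tropical singularity and rank theorems \cite{AGG,IR} and the derivation of Helly's theorem from Radon's \cite{GM}. Routine~\ref{rt} resembles the lifting algorithm of \cite{Grig}. The versions needed here are proved in full.

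Section~\ref{s:pre} fixes the notation, and Section~\ref{s:main} states and proves the main theorem. Sensor placement is the subject of Section~\ref{s:sens}. Examples follow in Section~\ref{s:ex}, and Section~\ref{s:con} concludes.

\section{Digraphs and Linkings}\label{s:pre}
The nonnegative integers are denoted by $\mathbb{W}$, and smooth means $C^\infty$. Let $\sG=(\sV,\sE)$ be a digraph without self-loops on $n$ ordered nodes. The link $(u,v)$, also written $u\to v$, has head $v$. A \emph{gain matrix} $a$ has a real entry $a_{vu}$, of any sign or zero, for each link $u\to v$, and zeros elsewhere. Distances between matrices are measured by the largest entry in absolute value.

Let $\sX,\sY\subseteq\sV$ have equal size. A \emph{linking} from $\sX$ to $\sY$ consists of $|\sX|$ vertex-disjoint paths that start in $\sX$ and end in $\sY$; paths of length zero are allowed. Its length is its number of links, its gain is the product of their gains, and its sign is that of the induced bijection $\sX\to\sY$. Let $\ell(\sX,\sY)$ be the least length of a linking, and define
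\[
\cnt_a(\sX,\sY)=\sum_{\text{shortest linkings }P}\sgn(P)\,\mathrm{gain}(P).
\]
If there is no linking, then $\ell=\infty$ and $\cnt_a=0$. For empty sets, $\ell=0$ and $\cnt_a=1$. For single nodes, $\ell$ is the distance $\dist(u,v)$, and with unit gains $\cnt_a(u,v)$ counts the shortest paths.

Let $\mathbb{K}$ be the field of real Puiseux series, that is, of formal Laurent series in $t^{1/d}$ for some $d\geq1$. The least exponent of $y\in\mathbb{K}$ is $\ord y$, with $\ord 0=\infty$. Let $\alpha$ be a matrix with one indeterminate per link, put $T=(I-t\alpha)^{-1}$, and let $T[\sY,\sX]$ be its submatrix with rows $\sY$ and columns $\sX$. The path expansion of minors \cite{Tal} states that $\det(I-t\alpha)\det T[\sY,\sX]$ equals
\[
\sum_{P,C}\sgn(P)(-1)^{|C|}\prod_{u\to v\text{ in }P\text{ or }C}t\alpha_{vu}.
\]
Here $P$ runs over the linkings from $\sX$ to $\sY$, and $C$ over the sets of directed cycles that are vertex-disjoint from each other and from $P$. The sum is zero if there is no linking. Otherwise it has the form
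\begin{equation}\label{eq:minor}
t^{\ell(\sX,\sY)}\bigl(\cnt_\alpha(\sX,\sY)+t\,Q(t,\alpha)\bigr),
\end{equation}
where $\cnt_\alpha$ and $Q$ are polynomials of degree at most one in each $\alpha_{vu}$. In that case $\cnt_\alpha$ is not the zero polynomial, since distinct linkings use distinct sets of links.

\section{Derivatives of the Network Response}\label{s:main}
A \emph{protocol} on $\sG$ is a system
\begin{equation}\label{eq:gen}
\dot x_v=f_v(t,\mathbf{x}),\qquad v\in\sV,\qquad \mathbf{x}(0)=\mathbf{x}^0,
\end{equation}
where $f_v$ is smooth near $(0,\mathbf{x}^0)$ and depends only on $t$, on $x_v$, and on the $x_u$ with $u\to v$. Its \emph{gains} are $a_{vu}=(\partial f_v/\partial x_u)(0,\mathbf{x}^0)$ for $u\to v$. An agent with a vector state can be included by giving each coordinate its own node.

Let $\sF\subseteq\sE$ be nonempty, and let $\sH$ be its set of heads. A \emph{failure of $\sF$} at time $0$ replaces each $f_h$, $h\in\sH$, by a smooth function $\bar f_h$ that does not use the failed links. The other $f_v$ are unchanged. The basic example is the agreement protocol with smooth weights and offsets,
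\begin{equation}\label{eq:lin}
\dot x_v=\sum_{(u,v)\in\sE}\bigl[\omega_{vu}(t)(x_u-x_v)+b_{vu}(t)\bigr],
\end{equation}
for which a failure always means deleting the terms indexed by $\sF$. The model of \cite{RP13} has $\omega_{vu}=1$, $b_{vu}=0$ and $|\sF|=1$.

Let $\mathbf{x}$ and $\bar{\mathbf{x}}$ be the healthy and faulty solutions through $\mathbf{x}^0$. For each $h\in\sH$, add to $\sG$ a \emph{source} $h^*$ and a link $h^*\to h$ whose gain is always $1$. The enlarged node set is $\sV^*$, its size is $N$, and from now on $u\to v$ includes the new links. For $v\in\sV$, $h\in\sH$ and $w\in\sV^*$, define
\begin{gather*}
e_v=x_v-\bar x_v,\qquad e_{h^*}=f_h(t,\bar{\mathbf{x}})-\bar f_h(t,\bar{\mathbf{x}}),\\
\nabla_w(k)=e_w^{(k)}(0).
\end{gather*}
Thus $\nabla_v(k)$ is the left minus the right $k$-th derivative of the observed response of $v$, and $e_{h^*}$ is the signal lost by $h$.

A \emph{labeling} $(\kappa,\gamma)$ gives each node $w$ either a rational order $\kappa_w$ and a real amplitude $\gamma_w\neq0$, or the label $(\infty,0)$. In the latter case $w$ is \emph{silent}. A labeling is \emph{zero} if all nodes are silent, and \emph{integral} if its finite orders lie in $\mathbb{W}$. The \emph{signature} of a failure labels $w$ with the index and the value of the first nonzero $\nabla_w(k)$, and makes $w$ silent if there is none.

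Given a labeling and $v\in\sV$, put
\[
m_v=\min_{u\to v}\kappa_u,\qquad s_v=\sum_{u\to v,\ \kappa_u=m_v}a_{vu}\gamma_u,
\]
where $\min\varnothing=\infty$. The \emph{rule at $v$} is
\begin{equation}\label{eq:rule}
\begin{cases}
(\kappa_v,\gamma_v)=(m_v+1,s_v)&\text{if }s_v\neq0,\\
\kappa_v>m_v+1\text{ or }\kappa_v=\infty&\text{if }s_v=0.
\end{cases}
\end{equation}
A \emph{wave} for $a$ is a labeling of $\sV^*$ that obeys the rule at every $v\in\sV$. Its least order is attained at a source, and is denoted by $\mu=\min_h\kappa_{h^*}$.

The next theorem identifies the signatures with the integral waves. The direct part follows from a linear differential equation for the $e_w$. The converse prescribes the $e_w$ first, and then satisfies the equation of each node by adjusting one incoming weight or offset. Iterated integrals of a fast exponential keep the adjustments of the weights small for all time.

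\begin{theorem}\label{th:law}
Fix $\sG$, $\sF$ and a gain matrix $a$.

$(i)$ Under any protocol \eqref{eq:gen} with gains $a$, the signature of a failure of $\sF$ is an integral wave for $a$.

$(ii)$ For such a failure and $p\in\sV$, let $\hat\kappa_p=\min_{h\in\sH}\{\kappa_{h^*}+1+\dist(h,p)\}$. Then $\nabla_p(k)=0$ for $k<\hat\kappa_p$. If $\hat\kappa_p<\infty$, then
\[
\nabla_p(\hat\kappa_p)=\sum_h\cnt_a(h,p)\,\gamma_{h^*},
\]
where $h$ runs over the heads that attain the minimum.

$(iii)$ Conversely, let $(\kappa,\gamma)$ be an integral wave for $a$, and let $\varepsilon>0$. For each $v\in\sV$, let $(J_v(k))_{k\in\mathbb{W}}$ be any real sequence whose first nonzero term is $J_v(\kappa_v)=\gamma_v$, or the zero sequence if $v$ is silent. Then there is a protocol \eqref{eq:lin}, with offsets only on $\sF$, with $\omega(0)=a$ and with $\omega(t)$ within $\varepsilon$ of $a$ for all $t$, in which the failure of $\sF$ has signature $(\kappa,\gamma)$ and jumps $\nabla_v(k)=J_v(k)$. Moreover, $x_v(t)=\bar x_v(t)$ for all $t\geq0$ at every silent $v$.
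\end{theorem}

\begin{proof}
Applying Hadamard's lemma to $f_v(t,\mathbf{x})-f_v(t,\bar{\mathbf{x}})$ gives, near $t=0$,
\begin{equation}\label{eq:err}
\dot e_v=\beta_v(t)e_v+\sum_{u\to v}\alpha_{vu}(t)e_u,\qquad e_v(0)=0,
\end{equation}
with smooth coefficients and $\alpha_{vu}(0)=a_{vu}$.

For part $(i)$, suppose that $\kappa_v$ is finite and $\kappa_v\leq m_v$. Since $\kappa_v\geq1$, the left side of \eqref{eq:err} vanishes to order exactly $\kappa_v-1$, while the right side vanishes to order at least $\kappa_v$. This is impossible, so $\kappa_v\geq m_v+1$. Differentiating \eqref{eq:err} now yields
\begin{equation}\label{eq:step}
\nabla_v(k+1)=\sum_{u\to v}a_{vu}\nabla_u(k),\qquad k\in\mathbb{W},\ k\leq m_v.
\end{equation}
If $m_v<\infty$, the case $k=m_v$ reads $\nabla_v(m_v+1)=s_v$, which gives \eqref{eq:rule}. If $m_v=\infty$, then $v$ is silent and \eqref{eq:rule} holds as well.

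For part $(ii)$, put $\hat\kappa_{h^*}=\kappa_{h^*}$, so that $\hat\kappa_v=1+\min_{u\to v}\hat\kappa_u$. Induction on the finite values of $\kappa$, using $\kappa_v\geq m_v+1$, shows that $\kappa\geq\hat\kappa$. If $\hat\kappa_v<\infty$, then \eqref{eq:step} applies with $k=\hat\kappa_v-1$ and gives
\[
\nabla_v(\hat\kappa_v)=\sum_{u\to v,\ \hat\kappa_u=\hat\kappa_v-1}a_{vu}\nabla_u(\hat\kappa_u).
\]
Iterating back from $p$ produces one term for each shortest path from a minimizing head to $p$, as claimed.

For part $(iii)$, take a large $\lambda\geq1$ and define
\[
\phi_k(t)=\sum_{j\geq k}\lambda^{j-k}\,t^j/j!.
\]
Then $\dot\phi_k=\phi_{k-1}$ for $k\geq1$, and $\phi_k=t^k/k!+\lambda\phi_{k+1}$. Hence
\begin{equation}\label{eq:phi}
\phi_k\geq t^k/k!,\qquad 0\leq\phi_{k+1}\leq\phi_k/\lambda\qquad(t\geq0).
\end{equation}
Put $y_w=0$ at silent nodes, and $y_w=\gamma_w\phi_{\kappa_w}$ at the other sources. Let $v\in\sV$ be non-silent, so that $\kappa_v\geq1$. By Borel's lemma, there is a smooth $g_v$ such that $\gamma_v\phi_{\kappa_v}+g_v$ has the derivatives $J_v(k)$ at $0$. This $g_v$ vanishes to order at least $\kappa_v+1$. Put
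\[
y_v=\gamma_v\phi_{\kappa_v}+\chi(t/\eta)\,g_v,
\]
where $\chi$ is smooth, equals $1$ near $0$, and is supported in $[-1,1]$. On $[0,\eta]$ the last term is bounded by $Ct^{\kappa_v+1}$ and its derivative by $Ct^{\kappa_v}$, with $C$ independent of $\eta\leq1$. By \eqref{eq:phi}, a small enough $\eta$, depending on $\lambda$, gives
\begin{equation}\label{eq:y}
y_v=(\gamma_v+O(\tfrac1\lambda))\phi_{\kappa_v},\quad
\dot y_v=(\gamma_v+O(\tfrac1\lambda))\phi_{\kappa_v-1}.
\end{equation}
In this proof, the constants in $O(\cdot)$ are independent of $\lambda$ and of $t\geq0$.

Set $y_{v^*}=0$ for $v\notin\sH$, and consider the residual
\[
\rho_v=\dot y_v-\sum_{(u,v)\in\sE}a_{vu}(y_u-y_v)-y_{v^*}.
\]
If $m_v=\infty$, then $\rho_v=0$. Otherwise, by \eqref{eq:rule}, both $\dot y_v$ and $\sum_{u\to v}a_{vu}y_u$ vanish to order at least $m_v$ and have $m_v$-th derivative $s_v$ at $0$. By \eqref{eq:phi} and \eqref{eq:y}, both equal $(s_v+O(1/\lambda))\phi_{m_v}$. Also, $y_v$ vanishes to order greater than $m_v$ and is $O(\phi_{m_v}/\lambda)$. Therefore $\rho_v$ vanishes to order greater than $m_v$, and $\rho_v=O(\phi_{m_v}/\lambda)$.

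For each $v$ with $m_v<\infty$, choose $u\to v$ with $\kappa_u=m_v$. If $u=v^*$, add $\rho_v$ to $y_{v^*}$; this keeps its first nonzero derivative. Otherwise, set
\[
\omega_{vu}=a_{vu}+\rho_v/(y_u-y_v).
\]
The denominator equals $(\gamma_u+O(1/\lambda))\phi_{m_v}$. For large $\lambda$ it has no zero in $t>0$, and it vanishes to order exactly $m_v$ at $0$. The quotient is thus smooth on a neighborhood of $[0,\infty)$, is zero at $0$, and is $O(1/\lambda)$ on $[0,\infty)$. Cut it off just to the left of $0$, and keep all other weights constant. For large $\lambda$, the weights stay within $\varepsilon$ of $a$.

Finally, for each $h\in\sH$, let $y_{h^*}$ be the offset of one failed link into $h$, and let all other offsets be zero. From $\mathbf{x}^0=0$, the healthy solution on $t\geq0$ is $\mathbf{y}=(y_v)_{v\in\sV}$, and the faulty solution is $0$. Hence $e_w=y_w$ on $t\geq0$ for every $w\in\sV^*$, which proves $(iii)$.
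\end{proof}

\begin{remark}
In the model of \cite{RP13} with $\sF=\{(j,i)\}$, the lost signal is $\bar x_j-\bar x_i$. By part $(ii)$, the first jump at $p$ has order exactly $\mu+1+\dist(i,p)$. For $\mu=0$ its size is $\cnt_a(i,p)(x_j(0)-x_i(0))$. Since $\dist(j,p)\leq1+\dist(i,p)$, this contains Theorem~1 of \cite{RP13}. Parts $(i)$ and $(iii)$ determine what can follow when the sum in $(ii)$ cancels.
\end{remark}

\begin{remark}\label{rm:forms}
The converse has two other forms. First, suppose that $\sF$ has no directed cycle and that all gains exceed $\varepsilon$. The offsets can then be replaced by node inputs that the failure does not affect, as in \cite{RP15,RP14}. Put $\bar x_v=0$ off $\sH$, and solve
\[
\sum_{(u,h)\in\sF}\omega_{hu}(\bar x_u-\bar x_h)=y_{h^*}
\]
for the $\bar x_h$ in a topological order of $\sF$. Choose the inputs so that $\bar{\mathbf{x}}$ solves the faulty system. Then $\bar{\mathbf{x}}+\mathbf{y}$ solves the healthy one without offsets.

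Second, on any bounded interval $[0,t_1]$ an autonomous nonlinear protocol suffices. Choose $\Omega$ so that each $\Omega t+y_v(t)$ has positive derivative there, and let $\tau_v$ be a smooth extension of its inverse. In equation \eqref{eq:lin} for $v$, add $\Omega$ and replace $t$ by $\tau_v(x_v)$. The gains are still $a$, and the two responses of $v$ become $\Omega t+y_v(t)$ and $\Omega t$.
\end{remark}

\section{Placement of the Sensors}\label{s:sens}
In this section the designer knows $\sG$ and nominal gains $a$, and observes the nodes of $\sS\subseteq\sV$. The protocol and the state are otherwise unknown. A head $h$ is \emph{active} if $\kappa_{h^*}<\infty$, and a failure is \emph{effective} if it has an active head. By Theorem~\ref{th:law}$(ii)$, a failure is effective exactly when some derivative of some node jumps, and the first jump in the network then has order $\mu+1$.

\begin{problem}[Detection]\label{pb:det}
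Decide whether $\sS$ \emph{detects} $\sF$ at $a$. This means that, for some $\varepsilon>0$ and all protocols with gains within $\varepsilon$ of $a$, every effective failure of $\sF$ makes a derivative of some $p\in\sS$ jump. If so, find the least $z$ such that, for some $\varepsilon>0$, there is always such a jump of order at most $\mu+z$.
\end{problem}

Waves depend on $\sF$ only through $\sH$. By Theorem~\ref{th:law}, the jumps can therefore locate a failure only up to its heads.

\begin{problem}[Isolation]\label{pb:iso}
Let $\sF'$ be a second set of links, with heads $\sH'$. Decide whether the following holds for some $\varepsilon>0$: a failure of $\sF$ with an active head outside $\sH'$ never has the same jumps $\nabla_p(k)$, $p\in\sS$, $k\in\mathbb{W}$, as a failure of $\sF'$. The two failures may occur under any two protocols with gains within $\varepsilon$ of $a$.
\end{problem}

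A linear form of the rule is useful for both problems. For a vector $q$ of orders and $v\in\sV$, consider the numbers $q_v$ and $q_u+1$, $u\to v$. Let $\sI_v(q)$ be the set of nodes that attain their minimum, with $\sI_v(q)=\varnothing$ if the minimum is infinite. For a real vector $\xi$, define
\[
R_v[q](\xi)=\sum_{w\in\sI_v(q)}a_{vw}\xi_w,
\]
where $a_{vv}$ is read as $-1$ in this formula only. Comparing $\kappa_v$ with $m_v+1$ shows that the rule at $v$ is equivalent to $R_v[\kappa](\gamma)=0$. The rule is preserved by a common shift of the orders and by a common nonzero scaling of the amplitudes.

If $\kappa\geq q$ entrywise, the \emph{truncation} of $(\kappa,\gamma)$ at $q$ is the vector with $\xi_w=\gamma_w$ where $\kappa_w=q_w$, and $\xi_w=0$ elsewhere. A vector over $\mathbb{K}$ defines a labeling through the orders and leading coefficients of its entries.

\begin{lemma}\label{lm:basic}
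$(i)$ If a labeling with $\kappa\geq q$ obeys the rule at $v$, then its truncation satisfies $R_v[q](\xi)=0$.

$(ii)$ If a vector $y$ over $\mathbb{K}$ satisfies
\begin{equation}\label{eq:lift}
y_v=t\sum_{u\to v}\alpha_{vu}y_u,\qquad\ord(\alpha_{vu}-a_{vu})>0,
\end{equation}
then its labeling obeys the rule at $v$. Conversely, for any wave, the monomials $y_w=\gamma_wt^{\kappa_w}$ satisfy \eqref{eq:lift} at all $v\in\sV$ for suitable $\alpha_{vu}\in\mathbb{K}$.
\end{lemma}

\begin{proof}
For $(i)$, if no $w\in\sI_v(q)$ has $\kappa_w=q_w$, then every term is zero. Otherwise these nodes form $\sI_v(\kappa)$, and $R_v[q](\xi)=R_v[\kappa](\gamma)=0$.

Part $(ii)$ is clear when $m_v=\infty$. Otherwise the right side of \eqref{eq:lift} is $s_vt^{m_v+1}$ plus higher terms, which gives \eqref{eq:rule}. For the converse, $y_v-t\sum_{u\to v}a_{vu}y_u$ has order greater than $m_v+1$. Divide it by $ty_u$ for one $u$ with $\kappa_u=m_v$, and add the quotient to $a_{vu}$.
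\end{proof}

Fractional orders account for the tolerance in the gains. Call a vector $k$ \emph{attainable near $a$} if it is the order vector of integral waves for gains arbitrarily close to $a$.

\begin{lemma}\label{lm:round}
If $(\kappa,\gamma)$ is a wave for $a$ with $\kappa\geq0$, then $\lfloor\kappa\rfloor$ is attainable near $a$. Conversely, every vector attainable near $a$ equals $\lfloor\kappa\rfloor$ for a wave for $a$ whose finite orders lie in $\frac1N\mathbb{W}$.
\end{lemma}

\begin{proof}
Put $k=\lfloor\kappa\rfloor$, and at non-silent nodes put $\gamma'_w=\gamma_w\sigma^{\kappa_w-k_w}$, where $\sigma\downarrow0$. Let $m_v$ be finite, with fractional part $\theta$. The set $\sI_v(k)$ consists of $\sI_v(\kappa)$, whose orders have fractional part $\theta$, and of nodes whose orders have larger fractional parts. Hence $R_v[k](\gamma')=o(\sigma^\theta)$. Choose $u\to v$ with $\kappa_u=m_v$. As $\gamma'_u=\gamma_u\sigma^\theta$, a change of $o(1)$ in $a_{vu}$ makes this form vanish. If $u=v^*$, multiply $\gamma'_u$ by $1+o(1)$ instead. Neither change affects another rule, so $k$ is attainable near $a$.

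Conversely, let $(k,\gamma^j)$ be waves for gains $a^j\to a$. Pass to a subsequence along which the signs of the amplitudes are constant and all ratios $|\gamma^j_u/\gamma^j_w|$ of nonzero amplitudes converge in $[0,\infty]$. The non-silent nodes then split into at most $N$ classes $i=0,1,\dots$, with scales $\sigma_i^j>0$, such that $\sigma^j_{i+1}/\sigma^j_i\to0$ and $\gamma^j_w/\sigma^j_i\to\gamma_w\neq0$ for $w$ in class $i$. Put $\kappa_w=k_w+i/N$ on class $i$. Then $\sI_v(\kappa)$ is the part of $\sI_v(k)$ in the first class that it meets. Divide the rule at $v$ by the scale of that class and let $j\to\infty$. The result is $R_v[\kappa](\gamma)=0$ for the gains $a$.
\end{proof}

\subsection{Detection of Failures: Shortest Linkings}
For one failed link and unit gains, detection rests on a nonzero number of shortest paths. The general condition uses shortest linkings, which may also have to start at nodes that lose no link.

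\begin{theorem}\label{th:det}
For any $\sG$, $\sF$, $\sS$ and $a$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sS$ detects $\sF$ at $a$.
\item[(b)] For some $\varepsilon>0$ and every protocol \eqref{eq:lin} whose weights stay within $\varepsilon$ of $a$, every effective failure of $\sF$ gives $x_p(t)\neq\bar x_p(t)$ for some $p\in\sS$ and some $t>0$.
\item[(c)] Every wave for $a$ that is silent on $\sS$ is zero.
\item[(d)] There are sets $\sX$ and $\sY$ of equal size with $\sH\subseteq\sX\subseteq\sV$, $\sY\subseteq\sS$ and $\cnt_a(\sX,\sY)\neq0$.
\end{itemize}
If they hold, then for gains close enough to $a$, every effective failure of $\sF$ produces a sensor jump of order at most
\begin{equation}\label{eq:bound}
\mu+1+\min\{n-|\sS|,\ D\},
\end{equation}
where, for any pair as in (d),
\[
D=\ell(\sX,\sY)-\min_{h\in\sH,\,p\in\sY}\ell(\sX\setminus\{h\},\sY\setminus\{p\}).
\]
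\end{theorem}

\begin{proof}
\emph{(d) implies (a) and \eqref{eq:bound}.} Let $a'$ be so close to $a$ that $\cnt_{a'}(\sX,\sY)\neq0$. By Theorem~\ref{th:law}$(i)$, it suffices to consider a nonzero integral wave for $a'$. By Lemma~\ref{lm:basic}$(ii)$, its monomials on $\sV$ satisfy $(I-t\alpha)\mathbf{y}=\mathbf{g}$. Here $\alpha-a'$ has entries of positive order, $\mathbf{g}$ is supported on $\sH$, and $\ord g_h=\kappa_{h^*}+1$. Thus $\mathbf{y}_{\sY}=T[\sY,\sX]\mathbf{g}_{\sX}$.

Since $\det(I-t\alpha)$ has order zero, \eqref{eq:minor} shows that $\det T[\sY,\sX]$ has order exactly $\ell(\sX,\sY)$. It also bounds the orders of the cofactors from below. For a head $h$ with $\kappa_{h^*}=\mu$, Cramer's rule gives
\[
\mu+1\geq\min_{p\in\sY}\bigl\{\kappa_p+\ell(\sX\setminus\{h\},\sY\setminus\{p\})\bigr\}-\ell(\sX,\sY).
\]
Hence $\kappa_p\leq\mu+1+D<\infty$ for some $p\in\sY$. In particular, no nonzero integral wave for $a'$ is silent on $\sS$.

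Now suppose that all sensors have order greater than $\mu+1+n-|\sS|$. Then one of the integers $\mu+1,\dots,\mu+1+n-|\sS|$, say $r$, is not the order of any node of $\sV$. Silence all nodes and sources of order at least $r$. If $m_v\geq r$, then $v$ and its in-neighbors all become silent. If $m_v<r$, then $m_v$ and $s_v$ are unchanged. In that case either $s_v=0$, and $v$ may be silenced, or $\kappa_v=m_v+1<r$, and its label is kept. The result is a nonzero integral wave for $a'$ that is silent on $\sS$, a contradiction.

\emph{(a) implies (b).} Responses that agree for $t>0$ have equal derivatives at $0$.

\emph{(b) implies (c).} Let a nonzero wave be silent on $\sS$, shift its orders to be nonnegative, and take any $\varepsilon>0$. Lemma~\ref{lm:round} gives an integral wave with the same silent nodes for gains within $\varepsilon/2$ of $a$. Theorem~\ref{th:law}$(iii)$, with tolerance $\varepsilon/2$, realizes it by an effective failure that never changes a sensor response. So (b) fails.

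\emph{(c) implies (d).} Suppose that (d) fails. Consider labelings of $\sV$ alone, and the following constraints on them: the rule at $v$, for each $v\notin\sH$, and silence at $p$, for each $p\in\sS$. A nonzero labeling that meets all constraints extends to a wave that violates (c). Indeed, take its monomials $y_v$, put $y_{h^*}=y_h/t-\sum_{(u,h)\in\sE}a_{hu}y_u$, and apply Lemma~\ref{lm:basic}$(ii)$. It remains to show, by induction on $m$, that any $m$ constraints are met by a nonzero labeling.

If $m<n$, the corresponding linear equations $y_v=t\sum_{u\to v}a_{vu}y_u$ and $y_p=0$ have a nonzero solution in $\mathbb{K}^n$. Its labeling meets the constraints.

If $m=n$, the constraints are the rules outside some $\sX\supseteq\sH$ and silence on some $\sY\subseteq\sS$, with $|\sX|=|\sY|$. By assumption, $\cnt_a(\sX,\sY)=0$. The aim is to find $\alpha=a+\beta$, with entries of $\beta$ of positive order, for which $T[\sY,\sX]$ is singular. If there is no linking, take $\beta=0$. Otherwise $\cnt_{a+\beta}(\sX,\sY)$ is a nonzero polynomial in $\beta$ without constant term. Let $C\beta_1\cdots\beta_d$ be a term of least degree; its variables are distinct. Set $\beta_2=\dots=\beta_d=t^{1/d}$, and set all variables outside this term to zero. The bracket in \eqref{eq:minor} becomes
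\[
\bigl(Ct^{(d-1)/d}+Q_1\bigr)\beta_1+Q_0,
\]
where $Q_0,Q_1\in\mathbb{K}$ have order at least $1$. Its root $\beta_1$ has order at least $1/d$, as required. Choose a nonzero $\mathbf{g}$, supported on $\sX$, with $T[\sY,\sX]\mathbf{g}_{\sX}=0$. Then $\mathbf{y}=T\mathbf{g}$ is nonzero, vanishes on $\sY$, and satisfies \eqref{eq:lift} outside $\sX$. Its labeling meets the constraints.

If $m>n$, induction gives for each $i$ a nonzero labeling that meets all the constraints except possibly the $i$-th. Let $\mathbf{y}^i\in\mathbb{K}^n$ be its vector of monomials. There is a nontrivial relation $\sum_i\lambda_i\mathbf{y}^i=0$ over $\mathbb{K}$. The labeling of $\lambda_i\mathbf{y}^i$ is zero, or a shift and scaling of the $i$-th labeling, so it meets the same constraints. Let $q$ be the entrywise minimum of the order vectors of the $\lambda_i\mathbf{y}^i$; it has a finite entry. Let $\xi^i$ be their truncations at $q$. Comparing coefficients of $t^{q_w}$ gives $\sum_i\xi^i=0$.

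Associate with the $i$-th constraint a linear form $L_i$, namely $R_v[q]$ for the rule at $v$, and $\xi\mapsto\xi_p$ for silence at $p$. Then $L_i(\xi^j)=0$ for $j\neq i$, by Lemma~\ref{lm:basic}$(i)$ in the case of a rule. Since the $\xi^j$ sum to zero, $L_i(\xi^i)=0$ as well. A generic real combination $\xi$ of the $\xi^j$ is nonzero exactly where $q$ is finite, and all the $L_i$ vanish on it. Thus $(q,\xi)$ is a nonzero labeling that meets all $m$ constraints.
\end{proof}

By (d), at least $|\sH|$ sensors are needed. With exactly that many, positive gains need not be known at all if a parity condition holds.

\begin{corollary}
Let $|\sS|=|\sH|$. Then $\sS$ detects $\sF$ at every choice of positive gains if and only if a linking from $\sH$ to $\sS$ exists and all shortest ones have the same sign.
\end{corollary}

\begin{proof}
Condition (d) reduces to $\cnt_a(\sH,\sS)\neq0$. This fails if there is no linking, and holds for positive gains if the signs agree. Large gains on the links of one shortest linking, with unit gains elsewhere, make its term dominate. So if both signs occur, $\cnt_a$ takes both signs on the connected set of positive gains, and it vanishes somewhere on that set.
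\end{proof}

\subsection{Isolation of Failures: Earliest Waves}
A search over the pairs in (d) can be avoided, because both problems reduce to finding the earliest wave above a given bound. The input $q^0$ of Routine~\ref{rt} has entries in $\mathbb{W}\cup\{\infty\}$, and $z_0\in\mathbb{W}$ bounds its finite entries.

\begin{algorithm}
\caption{Compute the Least Attainable Orders}\label{rt}
\begin{algorithmic}[1]
\REQUIRE $\sG$, $\sH$, $a$, $q^0$, $z_0$
\STATE $q\Leftarrow q^0$
\WHILE{some $w\in\sV^*$ with $q_w<\infty$ has $\xi_w=0$ in every solution of the system $R_v[q](\xi)=0$, $v\in\sV$}
\STATE $q_w\Leftarrow q_w+1/N$ for one such $w$
\IF{$q_w>z_0+2N$}
\STATE $q_w\Leftarrow\infty$
\ENDIF
\ENDWHILE
\ENSURE $k=\lfloor q\rfloor$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
The output $k$ of Routine~\ref{rt} is attainable near $a$ and satisfies $k\geq q^0$. For gains close enough to $a$, every integral wave with $\kappa\geq q^0$ has $\kappa\geq k$. For rational $a$, the routine solves Problems~\ref{pb:det} and~\ref{pb:iso} in time polynomial in $n$ and the bit size of $a$.
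\end{theorem}

\begin{proof}
Fix any gains and $\delta\in\{1,1/N\}$. Consider the waves with $\kappa\geq q^0$ and finite orders in $\delta\mathbb{W}$; the zero wave is one. Their order vectors are closed under entrywise minimum: truncate two waves at the minimum, apply Lemma~\ref{lm:basic}$(i)$, and take a generic combination. Hence there is a least order vector $q^*$.

Its finite entries are at most $z_0+2N$. Otherwise, since there are only $N$ entries, some finite entry $r>z_0$ has no entry in $[r-2,r)$. Lower by $\delta$ all orders that are at least $r$. If $v$ or an in-neighbor has order below $r-2$, no lowered node belongs to $\sI_v$, before or after. At any other $v$, all relevant orders move together. So no set $\sI_v$ changes, and the result is still a wave with orders at least $q^0$. This contradicts minimality.

Now take the gains $a$ and $\delta=1/N$. The loop preserves $q\leq q^*$. Indeed, if $q_w=q^*_w<\infty$, then the truncation at $q$ of a wave with orders $q^*$ solves the system and is nonzero at $w$, so $w$ is not selected. An entry raised beyond $z_0+2N$ must have $q^*_w=\infty$. There are at most $N(N(z_0+2N)+1)$ passes, each requiring one Gaussian elimination. At termination, a generic solution of the system is nonzero wherever $q$ is finite, and so defines a wave with orders $q$. Thus $q=q^*$. By Lemma~\ref{lm:round}, $k$ is the least vector that is attainable near $a$ and is at least $q^0$.

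Next take $\delta=1$ and gains $a'$. The least order vector lies in a finite set that does not depend on $a'$. If $a'$ is close enough to $a$, only those members of this set that are attainable near $a$ can occur. The least vector is then at least $k$, which proves the second assertion.

For Problem~\ref{pb:det}, Theorem~\ref{th:law} allows failures to be replaced by integral waves. Let $q^0$ be $\infty$ on $\sS$ and $0$ elsewhere. Then $\sS$ detects $\sF$ exactly when all entries of $k$ are infinite. To test a value $z$, let $q^0$ be $z+1$ on $\sS$ and $0$ elsewhere. Any nonzero integral wave can be shifted to have $\mu=0$, so orders up to $\mu+z$ suffice exactly when $k$ is positive at every source. By \eqref{eq:bound}, only $z\leq n$ need be tested.

For Problem~\ref{pb:iso}, take two copies of $\sG$, with sources at $\sH$ in the first and at $\sH'$ in the second. For each $p\in\sS$, add a node $p^\circ$ fed by the two copies of $p$, with gains $1$ and $-1$. Run the routine on this digraph, with $q^0=\infty$ at the nodes $p^\circ$ and $q^0=0$ elsewhere. The answer is affirmative exactly when $k_{h^*}=\infty$ in the first copy for all $h\in\sH\setminus\sH'$.

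To see this, note that two failures with the same sensor jumps form an integral wave that is silent at every $p^\circ$. For gains close enough to $a$, this forces $k_{h^*}<\infty$ at each active head. Conversely, suppose that $k_{h^*}<\infty$ for some $h\in\sH\setminus\sH'$, and take an integral wave with orders $k$ for gains arbitrarily close to the nominal ones. Silence at $p^\circ$ forces the two copies of $p$ to have the same order. If this order is finite, the second amplitude is $r_p$ times the first, with $r_p$ close to $1$. In the first copy, multiply $\gamma_p$ and the gains of the links of $\sE$ into $p$ by $r_p$. Do the same to $\gamma_{p^*}$ if $p\in\sH$, and divide the gains out of $p$ by $r_p$. These changes preserve all rules. The two copies now carry waves that agree on $\sS$, for gains arbitrarily close to $a$. Theorem~\ref{th:law}$(iii)$ realizes both with the same sequences $J_p$, $p\in\sS$, and with $h$ active.
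\end{proof}

\section{Examples and Discussions}\label{s:ex}
All nominal gains in this section equal $1$, as in \cite{RP13}.

As a first example, let $\sS\neq\sV$ consist of consecutive nodes of a directed cycle, and let the link leaving the last sensor fail. Its head is at distance $n-|\sS|$ from $\sS$. The first sensor jump has order $\mu+1+n-|\sS|$, so \eqref{eq:bound} is sharp.

The second example shows why (d) must allow $\sX\neq\sH$. For $r\geq2$, take the links
\begin{gather*}
o\to h_1,\qquad o\to h_2,\qquad h_1\to u_1\to u_2\to p,\\
h_1\to v_i,\quad h_2\to v_i,\quad v_i\to p\qquad(1\leq i\leq r).
\end{gather*}
Let the two links out of $o$ fail, and let $\sS=\{v_1,\dots,v_r,p\}$. There is exactly one linking from $\sX=\{h_1,h_2,v_2,\dots,v_r\}$ to $\sS$, so $\sS$ detects the failure.

No proper subset of $\sS$ does. Keep $o$ silent, label the sources $(0,\pm1)$ and the heads $(1,\pm1)$, with the plus sign for $h_1$, and label $u_1,u_2$ by $(2,1),(3,1)$. The signals cancel at every $v_i$. One completion to a wave silences all the $v_i$ and labels $p$ by $(4,1)$. Another labels any chosen $v_i$ by $(3,-1)$ and silences all the other sensors.

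If the weights are exactly constant, however, the two sensors $v_1$ and $p$ suffice. Indeed, $e_{v_1}\equiv0$ gives $e_{h_1}+e_{h_2}\equiv0$, and hence $e_{v_i}\equiv0$ for all $i$. Then $e_p\equiv0$ forces $e_{u_2}$, $e_{u_1}$, $e_{h_1}$ and $e_{h_2}$ to vanish in turn. The generic test by disjoint paths also accepts these two sensors. Yet with an arbitrarily small drift in the weights, and suitable node inputs as in Remark~\ref{rm:forms}, none of the $r+1$ sensors can be dropped.

As a third example, let each ordered pair of distinct nodes be a link independently with probability $1/2$. Fix a set $\sS$ of $m\geq2r+(r+1)\log_2n$ nodes. With probability at least $1-1/n$, it detects every set of links with at most $r$ heads, through a jump of order at most $\mu+2$. To see this, consider the adjacency submatrix with columns $\sH\setminus\sS$ and rows $\sS\setminus\sH$. A subspace of dimension $j$ contains at most $2^j$ binary vectors, so these columns are dependent with probability at most $2^{2r-m}$. There are at most $n^r$ sets $\sH$. When the columns are independent, choose rows $\sY'$ that give a nonzero maximal minor, and put $\sY=\sY'\cup(\sH\cap\sS)$. Then $\ell(\sH,\sY)=|\sH\setminus\sS|$, the count $\cnt_a(\sH,\sY)$ equals that minor up to sign, and $D\leq1$.

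\section{Conclusions}\label{s:con}
Over the class of smooth protocols with given gains, the jumps caused by any set of link failures are exactly those allowed by the rule \eqref{eq:rule}. When the gains are known up to a small tolerance, signed counts of shortest linkings decide detection, and a longer observation guarantees no detection that the jumps do not. The necessity statements concern this class. They use drifting or state-dependent weights, which need not be symmetric, and offsets or inputs that may grow over an infinite horizon. An exactly known LTI network can require fewer sensors, as the second example shows. Measurement noise and the search for a smallest sensor set are not treated here.

\end{document}
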